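# Sharp Capacity of the Tempotron: From the Double Logarithm to the Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random spike patterns can one neuron classify? For the tempotron, Rubin, Monasson and Sompolinsky predicted $\ln\ln K/(2\ln2)$ patterns per synapse, where $K$ is the pattern duration in units of the neuron's time scale. We determine the capacity up to an additive error that vanishes as $K\to\infty$. It equals
$$
\tfrac12\log_2\ln K+\log_2\ln\ln K+\log_2\tfrac{e\sqrt\pi}{2}+o(1).
$$
The result holds in continuous time, for stationary Poisson inputs and unrestricted real weights. In particular, the correction to the predicted law diverges.

The formula has a geometric meaning: the neuron stores patterns until the possible labelings outnumber the cells into which the patterns cut weight space. We count these cells through their lowest vertices, and show that the count is attained by a second-moment argument followed by a repair on reserved synapses.

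## 1 Introduction

Many neurons receive information in the timing of their input spikes. The *tempotron* (Gütig and Sompolinsky, 2006) is a minimal model of learning from such input. It filters its incoming spike trains, forms a weighted sum, and fires if this sum exceeds a threshold at any time in a window. In machine learning terms, it is one linear filter followed by global max pooling.

Fix time constants $\tau_m>\tau_s>0$ and the kernel
$$
u(s)=u_0\,(e^{-s/\tau_m}-e^{-s/\tau_s})\,\mathbf 1\{s\ge0\},\qquad \textstyle\int u^2=1 .
$$
In pattern $\mu\in[P]$, synapse $i\in[N]$ receives an independent Poisson process $\Pi_{\mu i}$ of rate $\nu$ on $\mathbb R$. The inputs, the potential and its peak are
$$
x_{\mu i}(s)=\frac1{\sqrt\nu}\Big(\sum_{s'\in\Pi_{\mu i}}u(s-s')-\nu\!\int\! u\Big),\quad
V_\mu^w(s)=\langle x_\mu(s),w\rangle,\quad
M_\mu(w)=\max_{0\le s\le T}V_\mu^w(s).
$$
Given independent uniform labels $y_\mu\in\{\pm1\}$, we study the event
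$$
\mathsf{SAT}=\{\exists\, w\in\mathbb R^N,\ \theta\in\mathbb R:\ y_\mu(M_\mu(w)-\theta)>0\text{ for all }\mu\}.
$$
Centering and scaling the inputs does not affect this event. The load is $\alpha=\lim P/N$, and the dimensionless duration is $K=T/\sqrt{\tau_m\tau_s}$.

A perceptron stores random labels up to load $2$ (Cover, 1965; Gardner, 1988). Using extreme-value and replica heuristics, Rubin et al. (2010) predicted that the tempotron's capacity grows as $\ln\ln K/(2\ln2)$. This growth is so slow that the lower-order terms matter, and they compared it with simulations after adding a fitted constant. We prove that the threshold is within $o(1)$ of
$$
\alpha_*(K)=\log_2\Big(\frac{e\sqrt\pi}{2}\sqrt{\ln K}\;\ln\ln K\Big).\tag{1}
$$

A short heuristic explains (1). For a typical unit vector $w$, the peak has median $t\approx\sqrt{2\ln K}$ and Gumbel fluctuations of size $1/t$. Its density at the median is about $f=t\ln2/2$, whereas a perceptron's potential has density $1/\sqrt{2\pi}$ at its threshold. Each decision boundary on the unit sphere thus has $\sqrt{2\pi}f$ times the area of a great sphere. Since $P$ great spheres create about $(e\alpha)^N$ cells, we expect $(e\alpha\sqrt{2\pi}f)^N$ cells here. Setting this equal to $2^P$ gives (1).

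### 1.1 Summary of main results

**Sharp capacity.** Theorem 1 shows that storage succeeds with high probability at load $\alpha_*-\varepsilon$ and fails with high probability at load $\alpha_*+\varepsilon$. The input rate is arbitrary, so the rate $\nu=1/T$ of Rubin et al. is included. Our spike trains are already running when the window opens, as in the stationary process underlying their prediction.

**Attaining the cell count.** A second moment for the volume of the solution set gives too little weight to small cells. We instead measure the set of directions that have a solution nearby. Its first moment is a vertex count, and distant directions decouple because their potentials peak at different times (Section 3.1).

**Unrestricted weights.** When a few weights dominate, the potential is far from Gaussian. We treat their contribution as an offset and show that no offset improves the cell count (Sections 3.2 and 4.3).

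### 1.2 Related work

**Tempotron capacity.** The closest work is Rubin et al. (2010). Their replica calculation for a discrete-time model also predicts the cell diameter $1/(\alpha\sqrt{\ln K})$ that governs our proof. Baldassi et al. (2013) study a discrete-time tempotron by replica and cavity methods. We know of no published proof of the leading term of (1), and no earlier derivation of its constant.

**Counting bounds.** Cell counting goes back to Cover (1965), and Mitchison and Durbin (1989) applied it to multilayer networks. Identifying a cell with its lowest vertex is standard in stochastic geometry (Schneider and Weil, 2008). For halfspaces pooled over $K$ instances, Sabato and Tishby (2012) prove that the VC dimension is $\Theta(N\log K)$, far above (1) per weight.

**Repair and universality.** Barnfield et al. (2026) correct the deficient constraints of a linear associative memory by a deficit-weighted Hebbian rule on reserved coordinates. We iterate that correction over shrinking blocks, as in the perceptron constructions of Kim and Roche (1998), Ding and Sun (2019) and Abbe et al. (2022). Strengthening a second-moment bound by concentration is due to Frieze (1990). Our comparison of Poisson and Gaussian inputs follows the method of Montanari and Saeed (2022) and Nakajima and Sun (2023).

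### Notation

We send $N\to\infty$ first, with $T$ fixed and large. "With high probability" refers to this limit. The symbols $o(\cdot)$, $O(\cdot)$ and $\asymp$ refer to $T\to\infty$. Thus $e^{o(N)}$ lies between $e^{\pm\epsilon_TN}$ for large $N$, where $\epsilon_T\to0$. Constants $c,C$ depend only on $\tau_m,\tau_s$, while $C_T$ may also depend on $T$ and $\nu$.

We write $n=N-1$, $\xi$ for a standard normal variable, and $\omega(\rho)$ for the normalized measure of a cap of angular radius $\rho$ in $S^{N-1}$. Note that $\omega(\lambda\rho)\le\lambda^N\omega(\rho)$ for $\lambda\ge1$.

## 2 Spike classification: the sharp threshold

**Theorem 1 (Sharp capacity).** *For every $\varepsilon\in(0,1)$ there is $K_0=K_0(\varepsilon,\tau_m,\tau_s)$ such that the following holds for fixed $K\ge K_0$ and $\nu>0$, as $N\to\infty$ with $P/N\to\alpha$.*

*(i) If $\alpha\le\alpha_*(K)-\varepsilon$, then $\mathbb P(\mathsf{SAT})\to1$.*

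*(ii) If $\alpha\ge\alpha_*(K)+\varepsilon$, then $\mathbb P(\mathsf{SAT})\to0$.*

Removing patterns or adding synapses preserves $\mathsf{SAT}$, so it suffices to consider $\alpha=\alpha_*\pm\varepsilon$. This section collects the tools. Section 3 treats Gaussian inputs, and Section 4 transfers the results to Poisson inputs.

### 2.1 Gaussian potentials and their peaks

In the *Gaussian model*, each $x_{\mu i}$ is the convolution of $u$ with an independent white noise. In the *truncated Gaussian model*, we replace $u$ by
$$
\bar u(s)\propto u(s)\min\{1,(b-s)_+\},\qquad b=(\ln T)^2,\qquad \textstyle\int\bar u^2=1 .
$$
Then $\|u-\bar u\|_{H^1}\le T^{-10}$. We use the truncated model until Section 4.

For unit $w$, the potential is a stationary Gaussian process $G$ with unit variance and nonnegative correlations, which vanish beyond lag $b$. Let $F$ be the distribution function of $\max_{[0,T]}G$, let $t$ be its median, and set $f=t\ln2/2$. The next three lemmas are proved in Appendix A.

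**Lemma 1 (Law of the peak).** *We have $t^2=2\ln T+O(1)$, and $F$ is log-concave. Its right derivative satisfies $F'(x)\asymp t$ for $|x-t|\le3/t$, and $F'(x)=(1+o(1))f$ for $x=t+o(1/t)$.*

For $\alpha=\alpha_*\pm\varepsilon$, it follows that
$$
e\alpha\sqrt{2\pi}f\,2^{-\alpha}=(1+o(1))\,2^{\mp\varepsilon},\qquad 2^\alpha\asymp\alpha t.\tag{2}
$$
We fix a radius and a margin,
$$
\rho=\alpha^{-2/3}/t,\qquad\kappa=\alpha^{-7/6}/t,\qquad\text{so that}\qquad t^2\rho^2=o(t\kappa),\quad t\kappa=o(1/\alpha).
$$

Cut $[0,T]$ into $\lfloor\sqrt T\rfloor$ equal *periods*. Call the first $b$ time units of a period its *gap*, and the rest its *block*. The input on a block depends only on the noise in its own period.

Given a unit vector $v$, a period is *retained* if $V^v$ reaches $t-1$ on its block. The pattern is *quiet* if $V^v<t-1$ on all gaps. The *record* of the pattern at $v$ states whether it is quiet, and lists the retained periods with their full $\mathbb R^N$-valued noise.

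**Lemma 2 (Two directions).** *Let $v,v'$ be unit vectors at angle $\vartheta$.*

*(a) A pattern is quiet at $v$ with probability at least $1-T^{-1/3}$. If $\vartheta\ge e^{-\sqrt\alpha}$, the joint law of its records at $v$ and $v'$ is within total variation $e^{-t}$ of the product law.*

*(b) Let $p(\vartheta)=\mathbb P(M(v)\le t,\,M(v')\le t)$, which also equals $\mathbb P(M(v)>t,\,M(v')>t)$. On $[0,\pi/2]$, $p$ is nonincreasing and*
$$
\tfrac14\le p(\vartheta)\le\tfrac12-c\min\{t\vartheta,1\}.
$$
*Moreover, $p(\vartheta)\le\frac14+\frac1\alpha$ when $t\vartheta\ge\alpha$.*

**Lemma 3 (Arbitrary offsets).** *For every finite $\mathcal T\subset[0,T]$ and $\beta:\mathcal T\to\mathbb R$, the distribution function of $\max_{\mathcal T}(\beta+G)$ is uniformly within $1/t$ of a log-concave distribution function $H$ whose density satisfies*
$$
H'\le tH\ln(1/H)+t^{2/3}.
$$

### 2.2 The weight of a vertex

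Suppose that $\Gamma$ is an invertible $n\times n$ matrix and that $z_1,\dots,z_n$ are independent with densities $\pi_i$. Then the solution of $\Gamma\Delta=z$ has density
$$
|\det\Gamma|\prod_i\pi_i((\Gamma\Delta)_i).\tag{3}
$$
Fix a unit vector $\mathbf e\in\mathbb R^n$. Let $\mathcal C$ be the event that $\mathbf e$ is a strictly positive combination of the rows of $\Gamma$. On $\mathcal C$, the solution is the unique minimizer of $\langle\mathbf e,\cdot\rangle$ on $\{\Gamma\Delta\ge z\}$.

Let $\Lambda_n=\prod_{k\le n}\mathbb E\chi_k$ be the mean absolute determinant of a standard Gaussian matrix. Since $\Lambda_n|S^n|=2(2\pi)^{n/2}$, an $n$-dimensional ball of radius $(1+o(1))\rho$ satisfies
$$
\Lambda_n\operatorname{vol}(\text{ball})=(2\pi)^{N/2}\,\omega(\rho)\,e^{o(N)}.\tag{4}
$$

**Lemma 4 (Vertex weight).** *Let $\Gamma=[\,\mathbf c\ \ \Gamma_\perp]$, where $\Gamma_\perp$ is an $n\times(n-1)$ standard Gaussian matrix independent of $\mathbf c$. Then*
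$$
\mathbb E\big[|\det\Gamma|\mathbf 1_{\mathcal C}\big]\le2(n+1)\,2^{-n}\Lambda_n\,\mathbb E\|\mathbf c\|.
$$
*If $\mathbf c$ has independent symmetric coordinates, the left side equals $2^{-n}\Lambda_n\mathbb E\|\mathbf c\|/\mathbb E\chi_n$.*

*Proof.* We have $|\det\Gamma|\le\|\mathbf c\|J$, where $J=\det(\Gamma_\perp^\top\Gamma_\perp)^{1/2}$ and $\mathbb EJ\le2\Lambda_n$. On $\mathcal C$, the line $\{\lambda:\Gamma_\perp^\top\lambda=(\mathbf e_2,\dots,\mathbf e_n)\}$ meets the open positive orthant. Changing signs of rows of $\Gamma_\perp$ permutes the orthants and preserves both $J$ and the law of $\Gamma_\perp$. A line meets at most $n+1$ open orthants, which gives the bound.

In the symmetric case, the law of $\Gamma$ is invariant under sign changes of its rows. When $\det\Gamma\ne0$, almost surely exactly one sign choice realizes $\mathcal C$. Rotation invariance gives $\mathbb E|\det\Gamma|=\Lambda_n\mathbb E\|\mathbf c\|/\mathbb E\chi_n$. ∎

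## 3 Gaussian inputs

### 3.1 Achievability by a second moment over neighborhoods

**Proposition 1 (Solutions with a margin).** *Let $\alpha=\alpha_*-\varepsilon$ and fix any labels. With probability at least $\exp(-Ne^{-t/2})$, some $w$ with $\|w\|\le2$ satisfies $y_\mu(M_\mu(w)-t)\ge\kappa$ for all $\mu$.*

Write $x_\mu=\sum_kx_\mu^{(k)}$, where $x_\mu^{(k)}$ is generated by the noise in period $k$. We count $[-b,0]$ as an extra period that is never retained. At most two terms are nonzero at any time.

For unit $v$, let $\mathbb D_v=\{\Delta\perp v:\|\Delta\|\le\rho\}$. Pattern $\mu$ is *good* at $\Delta\in\mathbb D_v$ if

1. it is quiet at $v$;
2. $\sup_s|\langle x_\mu^{(k)}(s),\Delta\rangle|\le1/4$ for every $k$;
3. $y_\mu(M_\mu(v+\Delta)-t)\ge\kappa$.

It is *acceptable* if the same conditions hold with condition 2 restricted to retained periods, and with the maximum in condition 3 taken over their blocks ($\max\emptyset=-\infty$). Acceptability depends only on the record.

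Conditions 1 and 2 force $V_\mu^{v+\Delta}\le t-1/2$ outside the retained blocks. A pattern is therefore good exactly when it is acceptable and condition 2 also holds for the unretained periods. For fixed $\Delta$, each period violates condition 2 with probability at most $T^{-2}$, by the Borell–TIS inequality and $t\rho\to0$.

Let $\mathcal G(v)$ be the event that all patterns are good at a common $\Delta\in\mathbb D_v$. Define $\mathcal A(v)$ in the same way with "acceptable". Let $Z$ be the normalized measure of $\{v:\mathcal G(v)\}$.

**Lemma 5 (First moment).** $\mathbb EZ\ge\omega(\rho)\,2^{\varepsilon N/2}$.

*Proof.* Fix $v$ and let $s_\mu$ be the first maximizer of $V_\mu^v$. Define the affine function
$$
U_\mu(\Delta)=\langle x_\mu(s_\mu),v+\Delta\rangle\le M_\mu(v+\Delta).
$$
For fixed $\Delta$ of norm $r\in(0,\rho]$, we have $U_\mu(\Delta)=M_\mu(v)+rc_\mu$, where $c_\mu$ is standard normal and independent of $M_\mu(v)$. Log-concavity gives $F(x+h)\le F(x)e^{hF'(x)/F(x)}$. Hence, for $|x-t|\le3\kappa$,
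$$
\begin{aligned}
\mathbb P(U_\mu(\Delta)\le x)&=\mathbb EF(x-r\xi)\le F(x)+Ct^2\rho^2,\\
\mathbb P(M_\mu(v+\Delta)\le x)&=F\big(x/\sqrt{1+r^2}\big)\ge F(x)-Ct^2\rho^2 .
\end{aligned}\tag{5}
$$

Draw independent $\kappa_\mu$ uniformly from $[2\kappa,3\kappa]$, and consider the polyhedron in $v^\perp$ given by $y_\mu(U_\mu(\Delta)-t)\ge\kappa_\mu$. For $S\subset[P]$ of size $n$, let $E_S$ be the event that:

- the constraints in $S$ are tight at a point $\Delta\in\mathbb D_v$ of the polyhedron;
- their inward normals satisfy $\mathcal C$;
- every pattern is good at $\Delta$.

Such a point is the unique lowest point of the polyhedron, and almost surely no point has $n+1$ tight constraints. So the $E_S$ are disjoint, and each implies $\mathcal G(v)$. We compute $\mathbb P(E_S)$ by applying (3) to $(\kappa_\mu)_{\mu\in S}$ and estimating the integrand at fixed $\Delta$.

By (5), a pattern outside $S$ is good and satisfies its constraint with probability at least
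$$
\tfrac12-Ct\kappa=\tfrac12-o(1/\alpha),\tag{6}
$$
whatever its label.

A pattern in $S$ contributes the factor $1/\kappa$ on the event that it is good and $y_\mu(U_\mu-t)\in[2\kappa,3\kappa]$. On the window event alone, Lemma 1 shows that $c_\mu$ has sub-probability density at least $(1-o(1))\kappa f\varphi(c)$ for $|c|\le\alpha^{1/4}$, where $\varphi$ is the normal density. By (5), requiring goodness removes mass at most
$$
2T^{-1/3}+\mathbb P\big(U_\mu\le t-\kappa<M_\mu(v+\Delta)\big)\le Ct^2\rho^2=o(\kappa f).
$$
Remove the mirror image of this mass as well. We are left with a symmetric measure of mass $(1-o(1))\kappa f$, under whose normalization $\mathbb E|c_\mu|\ge1/2$.

All these events depend only on the noise in the directions $v$ and $\Delta$. The remaining coordinates of the vectors $x_\mu(s_\mu)$ are independent standard Gaussians, so Lemma 4 applies. Summing over $S$ and using (4),
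$$
\begin{aligned}
\mathbb P(\mathcal G(v))&\ge\binom Pn\operatorname{vol}(\mathbb D_v)\,2^{-n}\Lambda_n\,f^n\,2^{-(P-n)}e^{o(N)}\\
&=\omega(\rho)\big(e\alpha\sqrt{2\pi}f\,2^{-\alpha}\big)^Ne^{o(N)} .
\end{aligned}
$$
Now apply (2). ∎

**Lemma 6 (Distant pairs).** *If $v,v'$ are at angle at least $e^{-\sqrt\alpha}$, then*
$$
\mathbb P(\mathcal G(v)\cap\mathcal G(v'))\le\exp(10Pe^{-t})\,(\mathbb EZ)^2.
$$

*Proof.* Fix the records at $v$ of all patterns except $\mu$. If no $\Delta$ is acceptable for all of them, $\mathcal A(v)$ has conditional probability zero. Otherwise fix such a $\Delta$. By (6), pattern $\mu$ accepts it with probability at least $1/3$. The conditional probability of $\mathcal A(v)$ is thus either zero or at least $1/3$, and the same holds for $v'$.

Now replace the two records of each pattern by independent copies, one pattern at a time. By Lemma 2(a), the probability of $\mathcal A(v)\cap\mathcal A(v')$ before a replacement is at most $1+9e^{-t}$ times its probability afterwards. Therefore
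$$
\mathbb P(\mathcal A(v)\cap\mathcal A(v'))\le(1+9e^{-t})^P\,\mathbb P(\mathcal A(v))^2 .
$$

On $\mathcal A(v)$, select an acceptable $\Delta$ as a measurable function of the records. Given the records, the noise orthogonal to $v$ in the unretained periods is still independent white noise. All these periods satisfy condition 2 with probability at least $e^{-P/T}$. Hence $\mathbb P(\mathcal A(v))\le e^{P/T}\mathbb EZ$, and the claim follows from $\mathcal G\subset\mathcal A$. ∎

**Lemma 7 (Close pairs).** *Pairs at angle less than $e^{-\sqrt\alpha}$ contribute at most $3(\mathbb EZ)^2$ to $\mathbb EZ^2$.*

*Proof.* **Step 1: Pass to a net.** Let $w,w'$ be unit vectors at angle $\vartheta\le\delta\le1/t$. Evaluating $V^{w'}$ at the maximizer of $V^w$ gives
$$
M(w')\ge M(w)\cos\vartheta+\xi\sin\vartheta,\qquad\xi\text{ independent of }M(w).\tag{7}
$$
Together with the symmetric inequality, this implies $\mathbb E\exp(|M(w)-M(w')|/\delta)\le C$.

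Let $\delta_j=2^{-j}\alpha^{-4}/t$ and take maximal $\delta_j$-separated sets $\mathcal N_j$ in the sphere. By (2), $|\mathcal N_j|\le e^{(j+1)P}$. Link each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. Chernoff's bound and a union bound show that, with probability at least $1-e^{-3P}$, every link at every level $j$ satisfies
$$
\sum_\mu|M_\mu(w)-M_\mu(w')|\le C(j+1)\delta_jP .
$$
On this event, summing over $j$ and using continuity, every unit $w$ is within angle $2\delta_0$ of some $\tilde w\in\mathcal N_0$ with $\sum_\mu|M_\mu(w)-M_\mu(\tilde w)|\le C\delta_0P$.

Call $\tilde w\in\mathcal N_0$ *marked* if $y_\mu(M_\mu(\tilde w)-t)\ge-2/(\alpha t)$ for all but $N/\alpha$ patterns. On $\mathcal G(v)$, normalize a good point $v+\Delta$ to a unit vector $w(v)$. Its margins are at least $-t\rho^2$, so its net point is marked.

**Step 2: Count marked pairs.** Put $r_1=\alpha^{-3/4}/t$. Let $Y$ count the ordered pairs of marked points at angle in $[r_1/2,2e^{-\sqrt\alpha}]$. There are at most $(C\vartheta/\delta_0^2)^N$ net pairs at angle in $[\vartheta,2\vartheta]$. By Lemma 1 and a union bound over the exceptional patterns, each pair is marked with probability at most $(Cp(\vartheta)^\alpha)^N$. By (2), this range of angles contributes at most
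$$
\big(C\alpha^6\,4^\alpha\,\vartheta\,p(\vartheta)^\alpha\big)^N
$$
to $\mathbb EY$. By Lemma 2(b), the base is at most $C\alpha^8e^{-c\alpha^{1/4}}$ when $t\vartheta\le\alpha$, and at most $C\alpha^6e^{-\sqrt\alpha}$ otherwise. Summing over dyadic $\vartheta$ gives $\mathbb EY\le4^{-N}$.

**Step 3: Combine.** Consider a close pair for which $\mathcal G(v)$ and $\mathcal G(v')$ hold. If $w(v)$ and $w(v')$ are within angle $r_1$, then $v'$ is within $\rho+r_1$ of $w(v)$. Otherwise, on the event of Step 1, $v$ and $v'$ lie within $2\rho$ of the two points of a pair counted by $Y$. The expected measure of close pairs is therefore at most
$$
\omega(\rho+r_1)\,\mathbb EZ+\omega(2\rho)^2\,\mathbb EY+e^{-3P}.
$$
Since $r_1=o(\rho)$ and $\omega(\rho)\ge e^{-P}$, Lemma 5 bounds each term by $(\mathbb EZ)^2$. ∎

Proposition 1 follows from Lemmas 6 and 7 and the inequality $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

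### 3.2 Impossibility via vertex counting

The converse must allow offsets, a small slack and a few errors, because all three arise when we return to Poisson inputs.

**Proposition 2 (Robust impossibility).** *Let $\alpha=\alpha_*+\varepsilon$. Fix a finite $\mathcal T\subset[0,T]$ and $B<\infty$. Uniformly over deterministic offsets $\beta_\mu:\mathcal T\to[-B,B]$, with high probability no unit vector $w$ satisfies*
$$
y_\mu\max_{\mathcal T}(\beta_\mu+V_\mu^w)\ge-\kappa/2\quad\text{for all but }N/\alpha\text{ patterns}.
$$

*Proof.* We may restrict to the event $|\sum_\mu y_\mu|\le N^{2/3}$. At a cost of $e^{o(N)}$, we also fix the set $R$ of exceptional patterns.

**Step 1: Localize.** Let $q=(1+\rho^2)^{-1/2}$. In this proof, write $M_\mu(w)=\max_{\mathcal T}(\beta_\mu/q+V_\mu^w)$. If $w$ is a solution and $\langle v,w\rangle\in[q,q+1/N]$, then $w/\langle v,w\rangle=v+\Delta$ with
$$
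\Delta\in\mathbb D_v,\qquad y_\mu M_\mu(v+\Delta)\ge-\kappa\quad(\mu\notin R).\tag{8}
$$
These $v$ have measure $\omega(\rho)e^{o(N)}$. By Fubini's theorem, it suffices to show that, for fixed $v$, (8) is solvable with probability at most $\omega(\rho)2^{-\varepsilon N}e^{o(N)}$.

**Step 2: Produce a vertex.** For a positive pattern, set $m_\mu(\Delta)=M_\mu(v+\Delta)$. For a negative pattern, let $m_\mu(\Delta)$ be the affine function obtained by freezing the time that is maximal at $\Delta=0$. Draw independent $\kappa_\mu$ uniformly from $[\kappa,2\kappa]$. Every solution of (8) satisfies
$$
y_\mu m_\mu(\Delta)\ge-\kappa_\mu\qquad(\mu\notin R).\tag{9}
$$

We add auxiliary walls to keep the lowest point nearby. Let $\delta=\alpha^{-5/6}/t$. Draw $4n$ standard Gaussian vectors $a_i\in v^\perp$ and uniform shifts $z_i\in[0,\delta]$, all independently. Cut $v^\perp$ along the hyperplanes $\langle a_i,\Delta\rangle\in z_i+\delta\mathbb Z$. With probability at least $1/2$, independently of the data, the matrix $(a_i)$ has least singular value at least $\frac23\sqrt n$. Every cell then has diameter at most $3\delta=o(\rho)$.

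Minimize $\langle\mathbf e,\cdot\rangle$ subject to (9) in a closed cell containing a solution of (8). At a minimizer, choose a maximizing time for each positive pattern. The point remains a minimizer over the smaller polytope defined by these times, in which each pattern imposes one linear constraint.

By linear programming duality, $\mathbf e$ is a positive combination of linearly independent inward normals of tight constraints. These come from distinct patterns or wall families, and almost surely $n$ of them are needed. We have found a vertex of norm at most $\rho+3\delta$ satisfying $\mathcal C$. We bound the expected number of such vertices by (3).

**Step 3: Estimate the integrand.** Fix $\Delta$ of norm $r\le\rho+3\delta$. Let $H_\mu$ be given by Lemma 3 for the offset $\beta_\mu/q$, and put $h_\mu=H_\mu(0)$.

For a negative pattern, $m_\mu(\Delta)=M_\mu(v)+r\xi$ with $\xi$ independent of $M_\mu(v)$. For a positive pattern, $m_\mu(\Delta)$ has the law of $\max(\beta_\mu/q+\sqrt{1+r^2}\,G)$. It can thus be coupled to lie within $Ct\rho^2=o(\kappa)$ of a copy of $M_\mu(v)$, except with probability $1/t$.

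Since $H_\mu'\le Ct$, we have $H_\mu=h_\mu+o(1)$ within $o(1/t)$ of zero. Lemma 3 then gives, for either label,
$$
\kappa^{-1}\,\mathbb P\big(-y_\mu m_\mu(\Delta)\in[\kappa,2\kappa]\big)\le t\,h_\mu\ln(1/h_\mu)+o(t).\tag{10}
$$

If $H_\mu(x)\ge\alpha^{-2}$, then $H_\mu'(x)/H_\mu(x)\le Ct\ln\alpha$, and log-concavity yields
$$
\mathbb EH_\mu(x-r\xi)\le H_\mu(x)+C(t\rho\ln\alpha)^2=H_\mu(x)+o(1/\alpha).
$$
By monotonicity, the last bound also holds when $H_\mu(x)<\alpha^{-2}$. Consequently, (9) holds with probability at most $h_\mu+o(1/\alpha)$ for a negative pattern, and at most $1-h_\mu+o(1/\alpha)$ for a positive one.

A tight wall family contributes $2/\delta$, counting both orientations. All the events and maximizing times above depend only on the noise in the directions $v$ and $\Delta$. Lemma 4 therefore supplies the factor $2^{-n}\Lambda_n$. Its term $\|\mathbf c\|\le\sum_i|c_i|$ costs only a polynomial in $N$, since each summand affects one row.

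**Step 4: Sum over vertices and labels.** For nonnegative $A_i,B_i$ and $z>0$,
$$
\sum_{|S|=n}\prod_{i\in S}A_i\prod_{i\notin S}B_i\le z^{-n}\prod_i(B_i+zA_i).
$$
Take $z=1/(2\alpha f)$. The walls contribute $(1+2z/\delta)^{4n}=e^{o(N)}$. Because the labels are balanced, we may insert $\exp(\gamma\sum_\mu y_\mu)$ for any $|\gamma|\le\alpha^{-1/4}$, at a cost of $e^{o(N)}$. After averaging over its label, pattern $\mu$ contributes at most
$$
\frac12\Big[e^\gamma(1-h_\mu)+e^{-\gamma}h_\mu+\frac{2h_\mu\log_2(1/h_\mu)+o(1)}{\alpha}\Big].\tag{11}
$$
Using (11) for the patterns in $R$ as well changes the product by $e^{o(N)}$.

By the arithmetic–geometric mean inequality and concavity, we may replace every $h_\mu$ by their average $\bar h$. If $|\bar h-\frac12|\le\alpha^{-1/4}$, take $\gamma=0$. The bracket is then $1+(1+o(1))/\alpha$. Otherwise take $\gamma=\alpha^{-1/4}\operatorname{sign}(\bar h-\frac12)$, which makes the bracket at most $1-\alpha^{-1/2}+C/\alpha$. In both cases the product is at most $2^{-P}e^{N+o(N)}$.

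Integrating over $\Delta$ with (4), the expected number of vertices is at most
$$
\omega(\rho)\big(e\alpha\sqrt{2\pi}f\,2^{-\alpha}\big)^Ne^{o(N)}.
$$
By (2), this is the bound required in Step 1. ∎

## 4 Poisson inputs

We now use the kernel $u$, with either Poisson or Gaussian noise. We will need the energy bound
$$
\sup_{\|w\|=1}\sum_\mu\|V_\mu^w\|_{H^1[0,T+1]}^2\le CTP\,\|u\|_{H^1}^2,\tag{12}
$$
which holds in expectation and with high probability, and also with $u-\bar u$ in place of $u$.

To see this, bound the left side by the time integral of the squared operator norms of $(x_{\mu i}(s))$ and $(x'_{\mu i}(s))$. A $P\times N$ matrix $\Xi$ with $N\le P$ and i.i.d. centered entries, of variance $\sigma^2$ and with all moments finite, satisfies $\mathbb E(\|\Xi\|^2/P-5\sigma^2)_+\to0$. This combines the limit theorem of Yin et al. (1988) with the moment bound of Seginer (2000).

The next lemma is proved in Appendix B.

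**Lemma 8 (Universality).** *Fix $T,\nu,L$. Let $\ell_\mu\ge0$ be functionals on $C[0,T]$ such that $\ell_\mu(0)\le L$ and $\sqrt{\ell_\mu}$ is $L$-Lipschitz. Let $\mathcal W\subset\{\|w\|\le3,\ \|w\|_\infty\le\lambda\}$. Then the Poisson and Gaussian values of*
$$
\frac1P\,\mathbb E\inf_{w\in\mathcal W}\sum_\mu\ell_\mu(V_\mu^w)
$$
*differ by an amount that tends to zero with $\lambda$, uniformly in $\mathcal W$, $(\ell_\mu)$ and large $N$.*

### 4.1 Repair on reserved synapses

At margin $m$, a positive pattern has one *deficit*, $(t+m-M_\mu)_+$. A negative pattern has a deficit $(\max_{J_l}V_\mu-t+m)_+$ on each interval $J_l=[l,l+1]\cap[0,T]$, for integers $0\le l<T$. Let $D_m(w)$ be the sum of all squared deficits. By the Sobolev inequality, $\sqrt{D_m}$ is $C$-Lipschitz in the potentials for the norm $(\sum_\mu\|\cdot\|_{H^1}^2)^{1/2}$.

**Lemma 9 (Repair).** *Consider either model. Let $t^{-2}\le m\le1$ and $0<\eta\le t^{-20}$ be fixed, and suppose $D_m(w)\le\eta N$. For large $N$, with probability at least $1-\sqrt\eta$ over $\lfloor N/t\rfloor$ new synapses, they can be given weights $w'$ with $\|w'\|\le1$ and $D_{m/2}(w,w')=0$.*

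*Proof.* We use $J=\lceil\frac16\log_2N\rceil$ rounds. Round $j\ge0$ uses $n_j=\lfloor2^{-j-1}N/t\rfloor$ fresh synapses. Let $m_j=(1+2^{-j})m/2$, and let $D^j$ be the loss at margin $m_j$ before round $j$. We will maintain
$$
D^j\le2^{-8j}\eta N.\tag{13}
$$
At $j=J$, every deficit is then at most $2^{-J}\sqrt\eta\le m_J-m/2$, so the loss at margin $m/2$ vanishes.

Condition on the past, assume (13), and write $D=D^j$. Let $d_{\mu l}$ be the current deficits, assigning that of a positive pattern to an interval containing its peak. Let $\zeta_{\mu li}$ be the standardized spike count, or white-noise increment, of synapse $i$ in pattern $\mu$ on $[l-2,l-1]$. Give each fresh synapse the weight
$$
w_i'=\frac{C_0}{n_j}Q_i,\qquad Q_i=\sum_{\mu,l}y_\mu d_{\mu l}\zeta_{\mu li},\qquad C_0=1/\min_{[1,3]}u .
$$
The mean of the potential added to pattern $\mu$ is $y_\mu C_0\sum_ld_{\mu l}\int_{l-2}^{l-1}u(s-s')\,ds'$. It has the correct sign everywhere and cancels every deficit.

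Let $e_\mu$ be the fluctuation about this mean, and put $\gamma_j=m_j-m_{j+1}=2^{-j-2}m$. For $p=2\lceil t^2/2\rceil$,
$$
D^{j+1}\le\sum_{\mu,l}\big(\max_{J_l}|e_\mu|-\gamma_j\big)_+^2\le\gamma_j^{2-p}\sum_{\mu,l}\max_{J_l}|e_\mu|^p .
$$

Put $D_{(\mu)}=\sum_ld_{\mu l}^2$. Independence gives
$$
\mathbb E[Q_i^2x_{\mu i}(s)^2]\le D+C_TD_{(\mu)},\qquad \mathbb E|Q_ix_{\mu i}(s)|^p\le C_TD^{p/2}.
$$
Rosenthal's inequality, whose constant is at most $(Cp)^p$, and the bound $\sum_\mu D_{(\mu)}^{p/2}\le D^{p/2}$ now yield
$$
\sum_\mu\mathbb E|e_\mu(s)|^p\le(Cp)^p(D/n_j)^{p/2}\big(P+C_T+C_TP/n_j\big).
$$
The last factor is at most $2P$ for large $N$. The same estimate holds for $e_\mu'$. The Sobolev inequality on unit intervals therefore gives
$$
\mathbb ED^{j+1}\le CPT\Big(\frac{Cp^2D}{n_j\gamma_j^2}\Big)^{p/2}\le CPT\big(C\eta t^9\,2^{-5j}\big)^{p/2}\le\eta^2\,2^{-9(j+1)}N.
$$
Here we used $C\eta t^9\le\sqrt\eta$ and $T\le Ce^{t^2/2}$.

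By Markov's inequality, (13) fails in some round with probability at most $\eta$. While it holds, round $j$ adds expected squared norm $C_0^2D^j/n_j\le C\eta t\,2^{-7j}$. The total failure probability is at most $\eta+C\eta t\le\sqrt\eta$. ∎

### 4.2 Proof of Theorem 1(i)

Fix the labels and let $\alpha=\alpha_*-\varepsilon$. In either Gaussian model, the minimum of $\sqrt{D_m}$ over a centered ball of radius at most $3$ is a $C$-Lipschitz function of the white noise. Indeed, convolution with the kernel is bounded from $L^2$ to $H^1$.

In the truncated model, Proposition 1 and Gaussian concentration give $\min_{\|w\|\le2}D_\kappa\le CNe^{-t/2}$ with high probability. By (12) for $u-\bar u$, the same holds with the kernel $u$. After adding $\lfloor N/t\rfloor$ Gaussian synapses, Lemma 9 gives
$$
\mathbb P\Big(\min_{\|w\|\le3}D_{\kappa/2}=0\Big)\ge\tfrac12 .
$$
A second use of concentration shows that this minimum has bounded expectation.

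By rotation invariance, a minimizer can be chosen with uniformly distributed direction. It then satisfies $\|w\|_\infty\le N^{-1/3}$ with high probability. On the complementary event, use $w=0$, whose loss is at most $C_TN$. Lemma 8 now shows that, for Poisson inputs,
$$
N^{-1}\,\mathbb E\min_{\|w\|\le3}D_{\kappa/2}\to0\qquad(N\to\infty).
$$

Apply Lemma 9 again, this time to Poisson synapses and with arbitrarily small $\eta$. With high probability, all patterns are classified at threshold $t$ with margin $\kappa/4$. We have used at most $(1+2/t)N$ synapses, which lowers the load by $O(\alpha/t)=o(1)$. Running the argument with $\varepsilon/2$ proves the claim. ∎

### 4.3 Proof of Theorem 1(ii)

Let $\alpha=\alpha_*+\varepsilon$ and $\eta=1/(100\alpha^2)$, and work on the event (12). There is $A=A(T)$ such that, for each $w$, all but $\eta P$ patterns have both $\|V_\mu^w\|_{H^1}$ and $\|V_\mu^w\|_\infty$ at most $A\|w\|$. Divide $[0,T]$ into bins of length at most $(\kappa/(16A))^2$. Let $\mathcal T$ contain one point from each bin, and set $B=A+2$.

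**Step 1: Weights without large coordinates.** Let $\psi$ equal $1$ below $-\kappa/4$, equal $0$ above $-\kappa/8$, and be linear in between. For deterministic offsets bounded by $B$, put
$$
\ell_\mu(V)=\psi\big(y_\mu\max_{\mathcal T}(\beta_\mu+V)\big)^2.
$$
Proposition 2, together with (12) for $u-\bar u$, shows that $\min_{\|w\|=1}\sum_\mu\ell_\mu\ge N/(2\alpha)$ with high probability in the Gaussian model.

By Lemma 8, we can fix $\lambda>0$ so that the Poisson minimum over unit vectors with $\|w\|_\infty\le\lambda$ has mean at least $N/(3\alpha)$. Changing one labeled pattern changes this minimum by at most one. McDiarmid's inequality gives
$$
\mathbb P\Big(\min_{\|w\|=1,\ \|w\|_\infty\le\lambda}\sum_\mu\ell_\mu(V_\mu^w)\le\frac N{4\alpha}\Big)\le e^{-N/C_T}.\tag{14}
$$

**Step 2: Anticoncentration for large weights.** We claim that, for a sufficiently large integer $k$, any $k$ synapses with weights of magnitude at least one satisfy
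$$
\sup_\theta\mathbb P\big(|M(w)-\theta|\le A/\lambda\big)\le\eta.\tag{15}
$$
At least $k/2$ of the weights share a sign. Add independent spikes at rate $\nu k^{-2/3}$ on $[-2,T]$ to those synapses, and do so $\lceil2/\eta\rceil$ times in succession.

The total spike count has standard deviation of order $\sqrt k$, and its mean changes by order $k^{1/3}$. The total variation distance between each resulting input and the original one therefore tends to zero as $k\to\infty$.

With probability tending to one, each addition places a diverging number of spikes in every unit interval. It then moves the whole potential on $[0,T]$ by more than $2A/\lambda$, always in the same direction. At most one of the successive peaks can lie in the window, which proves (15). Fix such a $k$.

**Step 3: Few synapses have few behaviors.** Given a set $I$ of $k$ synapses, call a pattern *simple* if each synapse in $I$ has at most $n_0$ spikes in $[0,T]$. For large fixed $n_0$, Hoeffding's inequality shows that, with high probability, all but $\eta P$ patterns are simple for every $I$.

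On a simple pattern, the potential generated by $I$ is described by boundedly many real numbers. These are the spike times in $[0,T]$ and, for each synapse, two coefficients that summarize the earlier spikes. The comparison of its maximum over an interval with a threshold is definable in the real exponential field. That structure is o-minimal (Wilkie, 1996), and definable families in an o-minimal structure have finite VC dimension (Laskowski, 1992).

By Sauer's lemma, these comparisons produce only polynomially many sign vectors as the weights on $I$ and the threshold vary. By the VC inequality and (15), with high probability at most $2\eta P$ simple patterns fall in any window of the form (15). This holds simultaneously for all $I$ and all weights on $I$ of magnitude at least one, since there are at most $N^k$ sets $I$.

**Step 4: Split a solution.** Suppose $(w,\theta)$ classifies all patterns. Let $I$ index the $k$ coordinates of $w$ of largest magnitude, and let $a$ be the smallest of these magnitudes. Write $w=w_I+w'$.

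First suppose $\|w'\|\le a/\lambda$. If $a=0$, then $w'=0$. Otherwise rescale so that $a=1$. In both cases, Step 3 shows that the sign of $M_\mu(w_I)-\theta$ on simple patterns reproduces all but $4\eta P$ labels. There are polynomially many such sign vectors, and they are independent of the labels. The probability of this case tends to zero.

Now suppose $\|w'\|>a/\lambda$. Rescale so that $\|w'\|=1$, which gives $\|w'\|_\infty\le\lambda$. On a simple pattern, define $\beta_\mu$ on each bin by taking the maximum of $V_\mu^{w_I}-\theta$ there, clipping it to $[-A-1,A+1]$, and rounding it to a multiple of $\kappa/16$. On other patterns, set $\beta_\mu=0$.

For all but $\eta P$ patterns, $V_\mu^{w'}$ is bounded by $A$ and oscillates by at most $\kappa/16$ on each bin. Hence
$$
\sum_\mu\ell_\mu(V_\mu^{w'})\le2\eta P<\frac{N-k}{4\alpha}.
$$
By Step 3, the array $\beta$ belongs to a family of polynomial size determined by the inputs on $I$. Condition on those inputs and apply (14) to the other $N-k$ synapses. A union bound over the arrays and the sets $I$ shows that this case also has vanishing probability. ∎

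## 5 Conclusion

The capacity of the tempotron is $\alpha_*(K)+o(1)$. The leading term reflects the narrow distribution of the peak potential. The diverging correction reflects the further shrinking of each cell as patterns are added. The constant comes from the density of the Gumbel law at its median and the exact weight of a vertex.

Several questions remain open. We have not shown that the transition occurs at a single load for each fixed $K$, and our error terms decay too slowly to give numerical values at biological durations. The proof does not cover the transient caused by switching the input on at time zero. It also gives no efficient algorithm for finding weights at load $\alpha_*-\varepsilon$.

## A Extreme-value estimates

The derivative $G'$ has bounded variance, so the expected maximum of $G$ on an interval $J$ of length $t^{-2}$ is at most $Ct^{-2}$. The Borell–TIS inequality gives
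$$
\mathbb P\big(\max_JG\ge a\big)\le\exp\big(-(a-Ct^{-2})^2/2\big),\qquad a\ge1.\tag{16}
$$

### A.1 Proof of Lemma 1

Consider a stationary centered Gaussian process whose covariance is $1-\lambda_2s^2/2+o(s^2)$ at zero and $o(1/\ln s)$ at infinity. By Leadbetter et al. (1983, Theorem 8.2.7), its maximum $M$ on $[0,T]$ satisfies
$$
\mathbb P\big(a_T(M-a_T)-\ln(\sqrt{\lambda_2}/2\pi)\le x\big)\to e^{-e^{-x}},\qquad a_T=\sqrt{2\ln T}.
$$
This applies to the kernel $u$. Truncation changes the maximum by $O(T^{-9})$ in mean. Thus $t^2=2\ln T+O(1)$ and $\ln F(t+x/t)\to-e^{-x}\ln2$.

The maximum is a convex function of the noise, so $F$ is log-concave by Prékopa's theorem. When concave functions converge to a smooth limit, their one-sided derivatives converge locally uniformly. This gives both estimates on $F'$. ∎

### A.2 Proof of Lemma 2

Define records at any level $a\in[t-1,t]$ in place of $t-1$. By (16), the pattern is quiet with probability at least $1-T^{-1/3}$. A given period is retained with probability $\pi_1\le T^{-1/2+o(1)}$.

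Let $\pi_2$ be the probability that a period is retained at both $v$ and $v'$, and put $\vartheta'=\min\{\vartheta,\pi/2\}$. Cover its block by intervals of length $t^{-2}$. On two intervals more than $b$ apart, the potentials are independent. On any other pair, apply Borell–TIS to $V^v(s)+V^{v'}(s')$, whose variance is at most $2+2\cos\vartheta'$. Summing over pairs,
$$
\sqrt T\,\pi_2\le Ct^8\,T\exp\Big(-\frac{a^2}{1+\cos\vartheta'}\Big)+T^{-1/3}.
$$

For one period, compare the joint law of the two record entries with their product law. The excess mass is at most $\pi_2$ when neither entry is retained, and at most $\pi_2$ when both are. It is at most $\pi_1^2$ in each of the two other cases. The periods are independent, and quietness adds at most $4T^{-1/3}$. Since $1/(1+\cos\vartheta')\ge\frac12+\vartheta'^2/8$, the total variation distance is at most
$$
Ct^8\,Te^{-a^2/2}\,e^{-a^2\vartheta'^2/8}+CT^{-1/3}.\tag{17}
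$$

Take $a=t-1$. Since $te^{-2\sqrt\alpha}\to\infty$, (17) proves (a). At level $a=t$, the record determines whether $M(v)<t$. For $t\vartheta\ge\alpha$, (17) is at most $Ct^8e^{-\alpha^2/8}+CT^{-1/3}\le1/\alpha$, which proves the last claim of (b).

Slepian's inequality shows that $p$ is nonincreasing, and $p(\pi/2)=1/4$. For $\vartheta\le1/t$, inequality (7) and Lemma 1 give
$$
\tfrac12-p(\vartheta)=\mathbb P\big(M(v)\le t<M(v')\big)\ge\mathbb P\big(t-\vartheta\le M(v)\le t\big)\,\mathbb P(\xi\ge4)\ge ct\vartheta .
$$
Monotonicity covers larger angles. ∎

### A.3 Proof of Lemma 3

Color consecutive intervals of length $b$ periodically with $\lceil t\rceil$ colors. Some color contains the maximizer with probability at most $1/t$. Delete that color, and let $H$ be the distribution function of the remaining maximum. It is log-concave by Prékopa's theorem. The remaining times form independent groups of diameter at most $tb$, so $H=\prod_kH_k$.

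We bound $H_k'$ by the facet argument of Nazarov (2003). In group $k$, write $G(s_j)=\langle e_j,g\rangle$, with distinct unit vectors $e_j$ and a standard Gaussian vector $g$. Then $H_k(x)$ is the Gaussian measure of the polyhedron $\{\langle e_j,g\rangle\le a_j\ \forall j\}$, where $a_j=x-\beta(s_j)$.

Let $\mathcal F_j$ be its $j$th facet, and let $p_j$ be the Gaussian measure of the projection of $\mathcal F_j$ onto $e_j^\perp$. The sets $\mathcal F_j+\mathbb R_+e_j$ are disjoint up to null sets and lie outside the polyhedron. Since $\int_a^\infty z\varphi(z)\,dz=\varphi(a)$,
$$
H_k'(x)=\sum_jp_j\varphi(a_j)=\sum_j\mathbb E\big[G(s_j)\,\mathbf 1\{g\in\mathcal F_j+\mathbb R_+e_j\}\big].
$$
Let $G_k^*$ be the maximum of $G$ over the group. The identity gives two bounds:
$$
H_k'\le\mathbb E(G_k^*)_+\le C\sqrt{\ln t},\qquad
H_k'\le(t+1)(1-H_k)+\mathbb E(G_k^*-t-1)_+ .
$$
By (16), the last expectations sum to at most one.

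Now expand $H'=\sum_kH_k'\prod_{l\ne k}H_l$. By the second bound, the groups with $H_k\ge1-t^{-1/2}$ contribute at most
$$
\frac{H\big((t+1)\ln(1/H)+1\big)}{1-t^{-1/2}}\le tH\ln(1/H)+C\sqrt t .
$$
If there are $m$ other groups, the first bound shows that they contribute at most $Cm(1-t^{-1/2})^{m-1}\sqrt{\ln t}\le C\sqrt{t\ln t}$. ∎

## B Proof of Lemma 8

All constants here may depend on $T,\nu,L$. Replace $\mathcal W$ by a $\delta$-net of at most $(9/\delta)^N$ of its points. By (12), this changes the normalized expected minimum by at most a constant times $\delta$. Next replace the minimum by
$$
-\frac1\gamma\ln\sum_w\exp\Big(-\gamma\sum_\mu\ell_\mu(V_\mu^w)\Big),
$$
at a normalized cost of at most $\ln(9/\delta)/\gamma$. Fix $\delta$ small and then $\gamma$ large.

Switch the patterns from Poisson to Gaussian one at a time. For pattern $\mu$, let $\langle\cdot\rangle$ denote the Gibbs average over the net determined by the other patterns. It suffices to show that the two values of $\mathbb E\ln\langle e^{-\gamma\ell_\mu}\rangle$ approach each other uniformly as $\lambda\to0$.

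Jensen's inequality gives $0\le-\ln\langle e^{-\gamma\ell_\mu}\rangle\le\gamma\langle\ell_\mu\rangle$, which is bounded in $L^2$. With arbitrarily small uniform error, we can therefore truncate the logarithm and replace it by a fixed polynomial on $[0,1]$. The monomial of degree $r$ is an average, over $w^1,\dots,w^r$ independent of pattern $\mu$, of
$$
\mathbb E\prod_{j\le r}e^{-\gamma\ell_\mu(V_\mu^{w^j})}.
$$

The integrand is a bounded Lipschitz function of $r$ potentials. Their expected $H^1$ norms are bounded, so we may replace them by their linear interpolants on a fixed fine grid. The grid values are sums of independent centered vectors, with the same covariances in both models. The third absolute moments of these vectors sum to at most a constant times $\sum_{i,j}|w_i^j|^3\le9r\lambda$.

Smoothing the test function and applying Lindeberg's replacement argument shows that the two expectations differ by an amount that tends to zero with $\lambda$. Summing over the $P$ switches and dividing by $P$ proves the lemma. ∎
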